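\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}

\title{Gaussian Process Optimization with Adaptive Sketching:\\
A Proof without Matrix Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Gaussian processes make black-box optimization affordable by summarizing the data with a few inducing points. Calandriello, Carratino, Lazaric, Valko and Rosasco (2019) showed that their algorithm BKB, which samples these points according to posterior variance, keeps $\wt O(d_{\rm eff})$ of them and has essentially the regret of GP-UCB. Their proof reweights the sample and applies the matrix Bernstein inequality.

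We give a short, self-contained proof of both guarantees that uses neither weights nor matrix concentration. Only the span of the inducing points matters, and we control it by showing that one scalar potential decays exponentially in the sampling rate. Variance accuracy then follows from the triangle inequality, and the confidence ellipsoid from Cauchy--Schwarz. The algorithm, its tuning and the constants are those of the original paper. The printed bounds fail for some degenerate parameters, so we state them with explicit corrections that cover all parameters and can be dropped under mild conditions.
\end{abstract}

\noindent\textbf{Keywords:} \emph{sparse Gaussian processes; kernelized bandits; regret; Nystr\"om approximation; leverage scores}

\section{Introduction}

A learner who wants to maximize an unknown function from noisy evaluations must keep track of what it does not yet know. GP-UCB \citep{srinivas,cg17} does this with the posterior variance of a Gaussian process (GP), at a cost per candidate that is quadratic in the number of evaluations. The budgeted kernel bandit (BKB) of \citet{bkb} replaces the posterior with an approximation supported on a random dictionary of past evaluations. Their Theorem~1 says that the dictionary is small and preserves every posterior variance up to a constant factor. Their Theorem~2 deduces a regret bound. The main difficulty is to show that the random dictionary is good in all directions at once. Three lines of work bear on this.

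\smallskip\noindent
\textbf{Reweighted dictionaries:} The usual analysis of ridge leverage score sampling \citep{alaoui,musco} weights each sampled point by its inverse probability and shows that the weighted covariance is spectrally close to the full one. This calls for matrix concentration, which rests on Lieb's concavity theorem \citep{tropp} or on the Golden--Thompson inequality \citep{oliveira}. \citet{bkb} take this route. They then remove the weights twice: by a chain of operator inequalities for the variance, and by a projection bound of \citet{cr18} for the bias. The later analyses of BKB-type samplers that we know of build on the same approach \citep{cg19,cg20,bbkb}.

\smallskip\noindent
\textbf{Residual bounds:} The spectral norm of the Nystr\"om residual measures the quality of a dictionary without reference to weights. \citet{vakili} show that it controls approximate variances and, for designs independent of the noise, confidence intervals. We use the same quantity. They bound it by citing \citet{musco}, and they note that their intervals do not apply to BKB.

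\smallskip\noindent
\textbf{Trace potentials:} Randomly pivoted Cholesky draws points one at a time from the diagonal of the current residual, and can be analyzed by following that residual \citep{chen}; see \citet{epperly} for spectral-norm guarantees. The closest argument to ours is in a recent preprint \citep{crpc}, which bounds the residual norm of that method by applying a trace inequality to a convex cutoff function. Our potential is of the same kind. We use it for independent sampling with probabilities fixed in advance.

\subsection{Contributions}

We prove both theorems of \citet{bkb} from basic linear algebra, Markov's inequality and one Gaussian integral. The main step is a direct proof of a statement about the span of a random sample (Lemma~\ref{lem:span}). Up to constants, that statement also follows from the matrix Chernoff bound. Our contribution is its elementary proof and the short path from it to the two theorems.

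The other ingredients are standard, and we include their proofs. They are the differentiation formula of Margulis and Russo \citep{russo}, the Gaussian mixture and optimism argument of \citet{abbasi}, and the comparison of log-determinant with effective dimension from \citet{clv17}.

\section{Background}

\textbf{Notation.} We write $[t]=\{1,\dots,t\}$ and $\|w\|_A^2=w^\top Aw$. The norm of a matrix is its spectral norm. For symmetric $Z$, the matrix $Z_+$ is obtained by setting the negative eigenvalues to zero, so $Z_+\succeq Z$ and $Z_+\succeq0$. We read $\log(\kappa^2t)$ as $0$ when $\kappa^2t<1$.

\paragraph{Online optimization under bandit feedback.}
Let $\mathcal A$ be a finite set of arms and $k$ a kernel with $k(x,x)\le\kappa^2$. The reward function $f$ has RKHS norm at most $F$. Since $\mathcal A$ is finite, we can write $k(x,x')=\phi(x)^\top\phi(x')$ and $f(x)=\phi(x)^\top w_\star$ in a finite-dimensional space, with $\|w_\star\|\le F$.

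In round $t$ the learner pulls $x_t$ and sees $y_t=f(x_t)+\eta_t$. Given everything before it, the noise satisfies $\E e^{a\eta_t}\le e^{a^2\xi^2/2}$ for all real $a$, where $\xi>0$. This includes $\mathcal N(0,\xi^2)$ noise. The regret is $R_T=\sum_{t\le T}(f(x_\star)-f(x_t))$, where $x_\star$ maximizes $f$. No round costs more than $2\kappa F$.

\paragraph{The exact posterior.}
Fix $\lambda>0$. Let $\Phi_t$ have rows $\phi_i^\top=\phi(x_i)^\top$ for $i\in[t]$, and put
\[
K_t=\Phi_t\Phi_t^\top,\qquad A_t=\Phi_t^\top\Phi_t+\lambda I,\qquad \sigma_t^2(x)=\|\phi(x)\|^2_{A_t^{-1}}.
\]
Thus $\sigma_t^2$ is the GP posterior variance divided by $\lambda$, the normalization used in the proofs of \citet{bkb}. The effective dimension $d_{\rm eff}$ after $t$ rounds is
\[
d_t=\Tr\big(K_t(K_t+\lambda I)^{-1}\big)=\sum_{i\le t}\sigma_t^2(x_i)=\Tr(I-\lambda A_t^{-1}).
\]
We also write $D_t=d_t\log(\kappa^2t)$ and $\Gamma_t=\log\det(A_t/\lambda)$.

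\section{Budgeted Kernel Bandits}

\subsection{The algorithm}

A dictionary is a set $S_t\subseteq[t]$. Let $P_t$ be the orthogonal projection onto the span of $\{\phi_i:i\in S_t\}$, and define
\begin{gather*}
\wt A_t=P_t\Phi_t^\top\Phi_tP_t+\lambda I,\qquad \wt w_t=\wt A_t^{-1}P_t\Phi_t^\top(y_1,\dots,y_t)^\top,\\
\wt\mu_t(x)=\phi(x)^\top\wt w_t,\qquad \wt\sigma_t^2(x)=\|\phi(x)\|^2_{\wt A_t^{-1}}.
\end{gather*}
These are the mean and variance of \citet{bkb}. They compute them through the Nystr\"om embedding of $x$, which is an isometric copy of $P_t\phi(x)$.

BKB takes an oversampling factor $\bar q$ and radii $\wt\beta_t$. It pulls a uniformly random $x_1$ and sets $S_1=\{1\}$. In each round $t\ge2$ it does the following.
\begin{enumerate}
\item Pull a maximizer $x_t$ of $\wt u_{t-1}=\wt\mu_{t-1}+\wt\beta_{t-1}\wt\sigma_{t-1}$ and observe $y_t$.
\item Draw $S_t$ afresh, including each $i\in[t]$ independently with probability $p_{t,i}=\min\{1,\bar q\,\wt\sigma_{t-1}^2(x_i)\}$.
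\end{enumerate}

\subsection{Complexity analysis}

The running time is governed by $|S_t|$. The first theorem bounds it and shows that no variance is distorted by more than a constant factor.

\begin{theorem}\label{thm:dict}
Let $\eps,\delta\in(0,1)$, $\alpha=(1+\eps)/(1-\eps)$, $\ell=\log(4T/\delta)$ and $\bar q\ge6\alpha\ell/\eps^2$. Put $\bar m_t=(1+\kappa^2/\lambda)\alpha\bar q\,d_t$. With probability at least $1-\delta$, for all $t\in[T]$ and $x\in\mathcal A$,
\[
\sigma_t^2(x)/\alpha\le\wt\sigma_t^2(x)\le\alpha\,\sigma_t^2(x)
\qquad\text{and}\qquad |S_t|\le2\bar m_t+\ell .
\]
In particular, $|S_t|\le3\bar m_t$ whenever $d_t\ge1/200$.
\end{theorem}

The size bound printed by \citet{bkb} is $3\bar m_t$. It cannot hold without some lower bound on $d_t$ (Appendix~\ref{app:form}).

\smallskip\noindent
\textbf{The span of a random sample.} Call $S_t$ \emph{accurate} if
\begin{equation}\label{eq:acc}
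\|\Phi_t(I-P_t)\|\le\eps\sqrt\lambda .
\end{equation}
In words, a function of unit norm that vanishes on the dictionary is small on all the data. This is the only invariant in our proof. It is carried from one round to the next by the following lemma.

\begin{lemma}\label{lem:span}
Let $v_1,\dots,v_n$ be vectors and $s>0$. Let $S$ contain each $i\in[n]$ independently with probability $p_i\ge\min\{1,\|v_i\|^2\}$. With probability at least $1-ne^{-s}$, every $u$ orthogonal to $\{v_i:i\in S\}$ satisfies
\[
\sum_{i=1}^n(v_i^\top u)^2\le(s+1)\|u\|^2 .
\]
\end{lemma}

To prove it, we restrict $\sum_iv_iv_i^\top$ to the orthogonal complement of the sample and add up the amounts by which its eigenvalues exceed $s$. This excess sits in directions that carry sampling mass at least $s$, so sampling removes it at rate at least $s$. Appendix~\ref{app:dict} proves the lemma and the theorem.

\section{Regret Analysis}

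Let $t_0=\lceil6\max\{1,\lambda^{-3}\}/\kappa^2\rceil$. Call round $t$ a \emph{warm-up} round if $t\le t_0$ or $\sigma_{t-1}^2(x_t)>1$, and let $N$ count such rounds in $[T]$. We always have $N\le t_0+2D_T$ (Proposition~\ref{prop:var}), and $N\le t_0$ when $\lambda\ge\kappa^2$.

\begin{theorem}\label{thm:regret}
Let $\eps,\delta,\alpha,\bar q$ be as in Theorem~\ref{thm:dict}, let $\lambda>0$, and run BKB with
\[
\wt\beta_t=2\xi\sqrt{\alpha\log(\kappa^2t)\sum\nolimits_{i\le t}\wt\sigma_t^2(x_i)+\log(1/\delta)}+\Big(1+\frac1{\sqrt{1-\eps}}\Big)\sqrt\lambda F .
\]
Define
\[
B_T=2(2\alpha)^{3/2}\sqrt T\Big(\xi D_T+\sqrt{\lambda F^2D_T}+\xi\log(1/\delta)\Big).
\]
With probability at least $1-\delta$,
\[
R_T\le B_T+F\big(2\kappa N-\sqrt{2\lambda TD_T}\big).
\]
In particular, $R_T\le B_T$ whenever $2\kappa^2N^2\le\lambda TD_T$.
\end{theorem}

The radius $\wt\beta_t$ and the bound $B_T$ are those of \citet{bkb}. They assert $R_T\le B_T$ for all parameters, which is false for fixed $T$ and small $\lambda$ (Appendix~\ref{app:form}). Theorem~\ref{thm:regret} adds no hypothesis, and it gives exactly $R_T\le B_T$ in each of the following cases:
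\begin{enumerate}
\item[(i)] $\kappa$ and $\lambda$ are arbitrary and $\lambda T\ge4\kappa^2(4D_T+t_0^2/D_T)$;
\item[(ii)] $1\le\kappa^2\le\lambda$ and $D_T\ge3$;
\item[(iii)] $1\le\kappa^2\le\lambda$, $k(x,x)=\kappa^2$ for all $x$, and $T\ge2$.
\end{enumerate}
For fixed $\kappa$ and $\lambda$, case (i) holds for large $T$ whenever $0<D_T=o(T)$, and $B_T$ can be sublinear only if $D_T=o(T)$. In the common normalization $k(x,x)=\kappa^2=\lambda=1$, both theorems hold as originally printed for every $T\ge2$.

\subsection{Proof sketch}

\textbf{The confidence ellipsoid.} We take the inner product of the normal equations for $\wt w_t$ with the error $\wt w_t-w_\star$. This moves the projection $P_t$, which depends on the noise, onto the error. What remains is the noise term of exact GP-UCB, and a bias that \eqref{eq:acc} bounds by $(1+\eps)\sqrt\lambda F$.

\smallskip\noindent
\textbf{The regret.} Outside warm-up rounds, optimism bounds the cost of round $t$ by a multiple of $\sigma_{t-1}(x_t)$. The squares of these numbers sum to at most $2D_T$, and Cauchy--Schwarz finishes the proof. Appendix~\ref{app:regret} gives the details.

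\section{Discussion}

\textbf{What is no longer needed.} BKB never uses importance weights. They enter the original analysis to make the sampled covariance unbiased, so that matrix Bernstein applies. Working with the span removes the weights, the two-sided approximation of the covariance, the matrix inequality with its moment computations, and both passages back from weights to projections.

\smallskip\noindent
\textbf{Limits of the argument.} Lemma~\ref{lem:span} says nothing about a reweighted covariance. It does not replace matrix concentration for algorithms that compute with the weights.

\smallskip\noindent
\textbf{The warm-up length.} We have not optimized $t_0$. Its dependence on $\lambda$ comes from keeping the original radius, whose logarithm ignores $\lambda$. If $\log(\kappa^2t)$ is replaced by $1+\log(1+\kappa^2t/\lambda)$ in $\wt\beta_t$ and $D_t$, the same proof works with $t_0=1$.

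\appendix

\section{Revisiting the assumptions}\label{app:form}

This appendix compares our statements with the printed ones. The proofs in Appendices~\ref{app:var}--\ref{app:regret} do not use it.

\smallskip\noindent
\textbf{The size bound needs a correction.} BKB always has $|S_1|=1$. Since $d_1\le\kappa^2/\lambda$, the printed bound $3\bar m_1$ tends to $0$ as $\lambda\to\infty$.

\smallskip\noindent
\textbf{The regret bound needs a correction.} Take two arms with orthonormal features and rewards $1$ and $0$, so that $\kappa=F=1$. Fix $T$, $\eps$ and $\delta=1/4$, and let $\xi^2=\lambda\to0$. Then $B_T\to0$, because $d_T\le2$. Yet the first pull costs $1$ with probability $1/2$.

The warm-up rounds account for three steps of the original proof. It treats the first pull as optimistic, charges round $t$ with $\sigma_t(x_t)$ in place of $\sigma_{t-1}(x_t)$, and uses $\Gamma_t\le2D_t$ for all $t$ and $\lambda$.

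\smallskip\noindent
\textbf{Recovering the printed bound.} Case (i) follows from $N^2\le2t_0^2+8D_T^2$. Now let $1\le\kappa^2\le\lambda$, so that $N\le6$, and put $\rho=\lambda D_T/\kappa^2$. If $T\rho\ge72$, Theorem~\ref{thm:regret} gives $R_T\le B_T$. If $T\le8\rho$, then
\[
R_T\le2\kappa FT\le2\kappa F\sqrt{8T\rho}\le B_T .
\]
One of these two conditions holds whenever $\rho\ge3$, which gives (ii). In case (iii), $d_T\ge\Tr K_T/(\Tr K_T+\lambda)$ yields $\rho\ge T\log T/(T+1)$. This is at least $3$ for $T\ge24$, and at least $T/8$ for $2\le T\le24$.

\smallskip\noindent
\textbf{Infinite arm sets.} Both probabilistic steps of round $t$, the sampling lemma and the Gaussian integral, are applied conditionally on $x_1,\dots,x_t$. They can be carried out in the span of $\phi_1,\dots,\phi_t$, as can the traces and determinants. The proofs therefore cover infinite $\mathcal A$, provided the maximizers exist and are chosen measurably.

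\section{Properties of the posterior variance}\label{app:var}

The following facts are deterministic and, up to constants, well known \citep{abbasi,clv17}.

\begin{proposition}\label{prop:var}
(a) For $t\ge1$ we have $\sigma_t^2\le\sigma_{t-1}^2\le(1+\kappa^2/\lambda)\sigma_t^2$, and $D_t$ is nondecreasing.

\noindent
(b) For $t\ge t_0$ we have $\sum_{i\le t}\min\{1,\sigma_{i-1}^2(x_i)\}\le\frac32\Gamma_t\le2D_t$.
\end{proposition}

\begin{proof}
(a) Invert $A_{t-1}\preceq A_t\preceq(1+\kappa^2/\lambda)A_{t-1}$, and recall that $d_t=\Tr(I-\lambda A_t^{-1})$.

(b) The first inequality follows from $\det A_i=(1+\sigma_{i-1}^2(x_i))\det A_{i-1}$ and $\min\{1,a\}\le\frac32\log(1+a)$.

For the second, let $h(a)=(1+1/a)\log(1+a)$. The function $h$ is increasing, while $h(a)-\log a$ is decreasing and is below $\frac12$ at $a=6$. Put $\nu=\max\{1,1/\lambda\}$, so that $\kappa^2t\ge6\nu^3$. Each positive eigenvalue $a$ of $K_t/\lambda$ is at most $\nu\kappa^2t$. Summing over these eigenvalues,
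\[
\Gamma_t=\sum_a\frac{a}{1+a}\,h(a)\le d_t\Big(\log(\kappa^2t)+\log\nu+\frac12\Big)\le\frac43D_t.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:dict}}\label{app:dict}

\subsection{Bounding what a random span misses}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
A vector with $\|v_i\|\ge1$ is always sampled, so it contributes nothing to the sum. Neither does a zero vector. Deleting such vectors only enlarges the set of admissible $u$, so we may assume $0<\|v_i\|^2\le p_i$ for all $i$.

Let $C=\sum_iv_iv_i^\top$. For $S\subseteq[n]$, let $Q_S$ be the orthogonal projection onto $\{v_i:i\in S\}^\perp$, and define
\[
Y_S=\big(Q_S(C-sI)Q_S\big)_+,\qquad g(S)=\Tr Y_S .
\]
If the conclusion fails for $S$, then $g(S)>1$. Also $g(\emptyset)\le\Tr C\le n$. By Markov's inequality, it suffices to show that $\E g(S)\le e^{-s}g(\emptyset)$.

\emph{Adding one vector.} Fix $S$ and $i$, and let $\Pi$ be the orthogonal projection onto the range of $Y_{S\cup\{i\}}$. This range lies in that of $Q_{S\cup\{i\}}$. Hence $\Pi=Q_S\Pi Q_S$ and $\Pi\preceq I-v_iv_i^\top/\|v_i\|^2$, which give in turn
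\[
g(S\cup\{i\})=\Tr\big(\Pi(C-sI)\big)\le\Tr(\Pi Y_S)\le g(S)-\frac{v_i^\top Y_Sv_i}{\|v_i\|^2}.
\]
In particular, $g$ is nonincreasing. Multiplying by $p_i\ge\|v_i\|^2$ and summing over $i$,
\begin{equation}\label{eq:drift}
\sum_ip_i\big(g(S)-g(S\cup\{i\})\big)\ge\Tr(Y_SC)=s\,g(S)+\Tr(Y_S^2)\ge s\,g(S).
\end{equation}
The equality uses $Y_S=Q_SY_SQ_S$ and $Z_+Z=Z_+^2$.

\emph{Raising the sampling rate.} For $r\in[0,1]$, let $\E_r$ denote expectation when the inclusion probabilities are $rp_i$. The expectation of $g(S)$ is affine in each inclusion probability, so the chain rule gives
\[
\frac{d}{dr}\E_r\,g(S)=-\sum_ip_i\,\E_r\big[g(S\setminus\{i\})-g(S\cup\{i\})\big]\le-s\,\E_r\,g(S).
\]
The inequality uses $g(S\setminus\{i\})\ge g(S)$ and \eqref{eq:drift}. Thus $e^{sr}\E_r\,g(S)$ is nonincreasing, and $\E_1\,g(S)\le e^{-s}g(\emptyset)$.
\end{proof}

\subsection{Bounding the variances}

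Suppose that $S_t$ is accurate. For any $w$, the numbers $\|w\|_{A_t}$ and $\|w\|_{\wt A_t}$ are the Euclidean lengths of $(\Phi_tw,\sqrt\lambda w)$ and $(\Phi_tP_tw,\sqrt\lambda w)$. By the triangle inequality and \eqref{eq:acc}, they differ by at most $\eps\sqrt\lambda\|w\|$, which is at most $\eps$ times either of them. Since $(1+\eps)^2\le\alpha$, we get $A_t/\alpha\preceq\wt A_t\preceq\alpha A_t$. Inverting,
\begin{equation}\label{eq:var}
\sigma_t^2/\alpha\le\wt\sigma_t^2\le\alpha\,\sigma_t^2 .
\end{equation}

\subsection{Bounding the probability of a first failure}

The first dictionary is accurate because $\Phi_1(I-P_1)=0$, and $|S_1|=1\le\ell$. Let $t\ge2$, condition on everything before the draw of $S_t$, and suppose that $S_{t-1}$ is accurate. With $c=6\ell/\eps^2$, inequality \eqref{eq:var} at time $t-1$ and Proposition~\ref{prop:var}(a) give
\[
p_{t,i}\ge\min\{1,c\,\sigma_t^2(x_i)\}\qquad\text{and}\qquad\sum_{i\le t}p_{t,i}\le\bar m_t .
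\]

\noindent\textbf{Accuracy.} Apply Lemma~\ref{lem:span} with $v_i=\sqrt c\,A_t^{-1/2}\phi_i$ and $s=2\ell$, so that $s+1\le3\ell$. If $P_tw=0$, then $u=A_t^{1/2}w$ is orthogonal to the sampled $v_i$. On the event of the lemma, every such $w$ therefore satisfies
\[
\|\Phi_tw\|^2\le\frac{3\ell}{c}\|w\|_{A_t}^2=\frac{\eps^2}{2}\big(\|\Phi_tw\|^2+\lambda\|w\|^2\big).
\]
Rearranging gives $\|\Phi_tw\|^2\le\eps^2\lambda\|w\|^2$, which is \eqref{eq:acc}. Under our conditioning, then,
\begin{equation}\label{eq:step}
\Pr(S_t\text{ is not accurate})\le te^{-2\ell}\le\frac{\delta}{4T}.
\end{equation}

\noindent\textbf{Size.} We have $\E e^{|S_t|}=\prod_i(1+(e-1)p_{t,i})\le e^{2\bar m_t}$. By Markov's inequality, $|S_t|>2\bar m_t+\ell$ has probability at most $e^{-\ell}=\delta/(4T)$.

\smallskip
A union bound over the first round in which either property fails, together with \eqref{eq:var}, proves the two displayed claims of Theorem~\ref{thm:dict}. Finally, $\alpha/\eps=1/\eps+2/(1-\eps)\ge(1+\sqrt2)^2$ gives $\alpha\bar q\ge200\ell$. Hence $\ell\le\bar m_t$ when $d_t\ge1/200$. \qed

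\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

\subsection{Bounding the confidence ellipsoid}

\textbf{The noise.} Let $\zeta_t=\sum_{i\le t}\eta_i\phi_i$. Following \citet{abbasi}, integrate over $w\sim\mathcal N(0,I/\lambda)$ and complete the square:
\[
M_t:=\E_w\prod_{i\le t}\exp\Big(\frac{\eta_i\,\phi_i^\top w}{\xi}-\frac{(\phi_i^\top w)^2}{2}\Big)
=\exp\Big(\frac{\|\zeta_t\|^2_{A_t^{-1}}}{2\xi^2}-\frac{\Gamma_t}{2}\Big).
\]
For fixed $w$, each factor has conditional mean at most $1$. So $M_t$ is a supermartingale with $M_0=1$.

Let $G_t$ be the event that $S_i$ is accurate and $M_i<\delta^{-2}$ for all $i\le t$. Put $W_0=1-\delta^2$ and
\[
W_t=\mathbf 1_{G_t}\,(1-\delta^2M_t)=\mathbf 1_{G_{t-1}}\,(1-\delta^2M_t)_+\,\mathbf 1\{S_t\text{ is accurate}\}.
\]
Average first over $S_t$ using \eqref{eq:step}, then drop the positive part and average over $\eta_t$. This gives $\E W_t\ge(1-\frac{\delta}{4T})\E W_{t-1}$, and so
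\[
\Pr(G_T)\ge\E W_T\ge(1-\delta/4)(1-\delta^2)\ge1-\delta .
\]
From now on we work on $G_T$, where $\|\zeta_t\|^2_{A_t^{-1}}\le\xi^2(\Gamma_t+4\log(1/\delta))$ for all $t\le T$.

\smallskip\noindent
\textbf{The error.} Let $t_0\le t\le T$ and $\Delta=\wt w_t-w_\star$. By the definition of $\wt w_t$,
\[
\wt A_t\Delta=P_t\zeta_t+P_t\Phi_t^\top\Phi_t(I-P_t)w_\star-\lambda w_\star .
\]
Taking the inner product with $\Delta$,
\[
\|\Delta\|_{\wt A_t}^2=\langle P_t\Delta,\zeta_t\rangle+\langle\Phi_tP_t\Delta,\Phi_t(I-P_t)w_\star\rangle-\lambda\langle\Delta,w_\star\rangle .
\]
Each of $\|P_t\Delta\|_{A_t}$, $\|\Phi_tP_t\Delta\|$ and $\sqrt\lambda\|\Delta\|$ is at most $\|\Delta\|_{\wt A_t}$. Cauchy--Schwarz, \eqref{eq:acc} and Proposition~\ref{prop:var}(b) now give
\[
\|\Delta\|_{\wt A_t}\le\|\zeta_t\|_{A_t^{-1}}+(1+\eps)\sqrt\lambda F
\le 2\xi\sqrt{D_t+\log(1/\delta)}+(1+\eps)\sqrt\lambda F=:b_t .
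\]
Hence $|\wt\mu_t(x)-f(x)|\le b_t\wt\sigma_t(x)$ for every arm $x$.

\subsection{Bounding the regret}

By \eqref{eq:var}, the sum $\sum_{i\le t}\wt\sigma_t^2(x_i)$ lies between $d_t/\alpha$ and $\alpha d_t$. Each of $1$, $1+\eps$ and $1/\sqrt{1-\eps}$ is at most $\alpha$. Therefore, for $t_0\le t\le T$,
\[
b_t\le\wt\beta_t\qquad\text{and}\qquad b_t+\wt\beta_t\le\alpha b,\qquad\text{where } b=4\xi\sqrt{D_T+\log(1/\delta)}+3\sqrt\lambda F .
\]
If $t$ is not a warm-up round, then $t-1\ge t_0$, and
\[
f(x_\star)\le\wt u_{t-1}(x_\star)\le\wt u_{t-1}(x_t)\le f(x_t)+\alpha b\,\wt\sigma_{t-1}(x_t)\le f(x_t)+\alpha^{3/2}b\,\sigma_{t-1}(x_t).
\]
In these rounds $\sigma_{t-1}^2(x_t)\le1$, so by Proposition~\ref{prop:var}(b) these variances sum to at most $2D_T$. Each warm-up round costs at most $2\kappa F$. By Cauchy--Schwarz,
\begin{align*}
R_T&\le2\kappa FN+\alpha^{3/2}b\sqrt{2TD_T}\\
&\le2\kappa FN+\alpha^{3/2}\sqrt{2T}\Big(4\xi D_T+4\xi\log(1/\delta)+3F\sqrt{\lambda D_T}\Big)\\
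&=2\kappa FN+B_T-\alpha^{3/2}F\sqrt{2\lambda TD_T}.
\end{align*}
Since $\alpha\ge1$, this proves Theorem~\ref{thm:regret}. \qed

\end{document}
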